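# A Short Proof of the Generalization Bounds for Gradient Descent on Fixed-Point Parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

Shin and Park (2026) showed that rounding each step of gradient descent (GD) to a fixed-point grid changes its worst-case generalization error on binary data from order $T/n$ to order $T/\sqrt n$, where $T$ is the number of steps and $n$ is the sample size. We give a short, self-contained proof. Its main step is to place the population update exactly on a rounding threshold. The lower bound then follows from one pointwise inequality and two moments of an average of random signs. The proof needs no neighboring datasets, case analysis or Stirling approximation, and it holds for every $n$. We also determine the worst-case rate on binary data jointly in the grid spacing and the dimension, and give short proofs of the other ten theorems in the body of their paper.

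## 1 Introduction

Gradient methods generalize well on convex, Lipschitz and smooth losses. With a sufficiently small learning rate $\eta$, both GD and stochastic gradient descent (SGD) have generalization error $O(\eta T/n)$ (Hardt et al., 2016; Chen et al., 2018). The usual explanation is algorithmic stability (Bousquet and Elisseeff, 2002): replacing one example barely moves the output.

Low-precision training rounds its updates to a grid $\Delta\mathbb Z^d$ (Gupta et al., 2015), and much of its theory concerns convergence (Li et al., 2017; Xia et al., 2025). Shin and Park (2026) studied generalization. Their main result is a pair of bounds for GD with deterministic rounding on binary data: the error is always $O(\eta T/\sqrt n)$, and it can be $\Omega(\Delta T/\sqrt n)$.

To our knowledge, theirs is the only earlier proof, and most of its work is in the lower bound. It fixes a loss, rewrites the error using neighboring datasets, and searches for a number of ones at which the rounded gradient jumps. Three cases show that this number can be kept away from $0$ and $n$. The data distribution is then tuned to it, and Stirling's formula bounds the resulting binomial point probability. A separate argument supplies the term of order $\eta T/n$.

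### 1.1 Our contributions

We fix the data distribution to be a fair coin and shift the loss instead. Our theorems are ordered so that Theorem $k$ implies the $k$-th theorem of Shin and Park (2026). No result of that paper is assumed.

- We prove their main result (Theorems 1 and 2). The lower bound has a new proof that gives both terms at once, with explicit constants and no condition on $n$ (Table 1). Their upper-bound argument was already elementary, and we include it in condensed form.
- Those two bounds agree when $\eta L$ is comparable to $\Delta$, where $L$ is the Lipschitz constant. We find the sharp rate for all $\eta L\ge\Delta$ and all $d$ (Corollary 1).
- We prove their remaining bounds for deterministic rounding (Theorems 3–7) and stochastic rounding (Theorems 8–12). The three upper bounds for stochastic rounding come from a single lemma.

The proof of the main result is Appendices A.1 and A.2. It uses only Sections 2.1–2.3.

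**Table 1.** The two proofs of the main lower bound, for $\eta L>c\Delta$ with $c>1/2$.

| | Shin and Park (2026) | This paper |
|---|---|---|
| Data distribution | tuned to $n$ and $\eta L/\Delta$ | fair coin |
| Starting point | replace-one identity | definition of the error |
| Rounding threshold | located in three cases | always $\Delta/2$ |
| Probability estimate | Stirling's formula with remainder | Hölder's inequality |
| The two terms | separate lemmas | one inequality |
| Sample size | $n\ge\max\{8c/(2c-1),6\}$ | $n\ge1$ |

## 2 Preliminaries

### 2.1 Notations and problem setup

Throughout, $n,d,T$ are arbitrary positive integers and $\eta,\Delta,L,M>0$. The Euclidean norm is $\|\cdot\|$ and the all-ones vector is $\mathbf 1$. We abbreviate
$$h=\eta L,\qquad \rho=\min\{1,T/n\}.$$

A loss $f:\mathbb R^d\times\mathcal Z\to\mathbb R$ is always differentiable in its first argument, and its properties refer to each $f(\cdot;z)$. It is *$M$-smooth* if its gradient is $M$-Lipschitz, and *separable* if it is a sum of functions of single coordinates. We call it *regular* if it is convex, $L$-Lipschitz and $M$-smooth with $\eta<2/M$.

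### 2.2 Generalization error

Let $S=(z_1,\dots,z_n)$ be i.i.d. from $\mathcal D$. Write $f(w;S)$ and $f(w;\mathcal D)$ for the averages of $f(w;z)$ over $S$ and over $\mathcal D$. An algorithm with output $w_T$ has generalization error
$$\varepsilon_g=\big|\mathbb E[f(w_T;\mathcal D)-f(w_T;S)]\big|.$$

### 2.3 GD and SGD with rounding

Deterministic rounding $\mathsf{DR}$ sends each coordinate to a nearest point of $\Delta\mathbb Z$, with any fixed rule for ties. Since $0$ is a grid point,
$$\|\mathsf{DR}(x)-x\|\le\min\{\Delta\sqrt d/2,\ \|x\|\}.\tag{1}$$

Stochastic rounding is $\mathsf{SR}(x)_j=\Delta(\lfloor x_j/\Delta-u_j\rfloor+1)$, where the $u_j$ are independent, uniform on $[0,1]$, and redrawn at every step. It rounds up exactly when $u_j$ is at most the fractional part of $x_j/\Delta$, so it is unbiased.

For $\mathsf R\in\{\mathsf{DR},\mathsf{SR}\}$ and a fixed $w_0\in\Delta\mathbb Z^d$, consider
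$$w_t=w_{t-1}-\mathsf R(\eta\nabla F_t(w_{t-1})),\qquad t=1,\dots,T.$$
The algorithm $\mathsf R$-GD uses $F_t=f(\cdot;S)$. The algorithm $\mathsf R$-SGD uses $F_t=f(\cdot;z_{i_t})$ with independent uniform indices $i_t$.

### 2.4 Algorithmic stability

Let $w_t,w_t'$ be runs on datasets $S\simeq S'$ that differ in one entry, with the same indices and rounding variables. Uniform stability and uniform argument stability are
$$\varepsilon_{us}=\sup_{S\simeq S',\,z}\big|\mathbb E[f(w_T;z)-f(w_T';z)]\big|,\qquad \varepsilon_{uas}=\sup_{S\simeq S'}\mathbb E\|w_T-w_T'\|.$$

SGD draws the differing entry within $t$ steps with probability $\pi_t=1-(1-1/n)^t$. The inequality $(1-1/n)^t(1+t/n)\le(1-1/n^2)^t\le1$ and the union bound give
$$\frac{t}{n+t}\le\pi_t\le\min\{1,t/n\}.\tag{2}$$

We quote one standard fact, which Theorems 1 and 2 do not need.

**Lemma 1** (Hardt et al., 2016, Lemma 3.7). *If $g:\mathbb R^d\to\mathbb R$ is convex and $M$-smooth and $\eta\le2/M$, then $w\mapsto w-\eta\nabla g(w)$ is $1$-Lipschitz.*

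## 3 Generalization error and stability under deterministic rounding

The first two theorems form the main result.

**Theorem 1.** *For every $L$-Lipschitz loss on $\mathbb R^d\times\{0,1\}$ and every distribution on $\{0,1\}$, $\mathsf{DR}$-GD satisfies*
$$\varepsilon_g\le\frac{2\eta L^2T}{\sqrt n}.$$

**Theorem 2.** *Suppose $\eta L>\Delta/2$, and put $\kappa=1-\Delta/(2\eta L)$. Take $d=1$, $w_0=0$, $\mathcal D=\mathrm{Ber}(1/2)$ and the $L$-Lipschitz affine loss*
$$f(w;z)=\Big(\frac{\Delta}{2\eta}+\kappa L(2z-1)\Big)w.$$
*Then $\mathsf{DR}$-GD satisfies*
$$\varepsilon_g\ge\frac{\kappa LT}{2}\max\Big\{\frac{\Delta}{\sqrt{3n}},\ \frac{\eta L-\Delta/2}{n}\Big\}.$$

Shin and Park assume $\eta L>c\Delta$ for a fixed $c>1/2$. In that case $\kappa>1-1/(2c)$, and Theorem 2 gives
$$\varepsilon_g\ge\frac{1-1/(2c)}{2\sqrt3}\max\Big\{\frac{\Delta LT}{\sqrt n},\ LT\Big(\frac{\eta L}{n}-\Delta\Big)\Big\}.$$
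This is their lower bound, whose hidden constant also depends on $c$.

The loss is chosen so that the population step has size $\Delta/2$ before rounding. Seen from that point, the grid is $\{\pm\Delta/2,\pm3\Delta/2,\dots\}$. This set is symmetric and omits zero. Rounding therefore preserves the sign of the sampling noise and gives it magnitude at least $\Delta/2$. The noise has typical size $1/\sqrt n$, so each step adds order $\kappa\Delta L/\sqrt n$ to the error. The proofs are in Appendices A.1 and A.2.

The same two arguments close the gap between the bounds when $\Delta$ is much smaller than $\eta L$.

**Corollary 1.** *Suppose $\eta L\ge\Delta$, and put*
$$R=LT\Big(\frac{\min\{\Delta\sqrt d,\ \eta L\}}{\sqrt n}+\frac{\eta L}{n}\Big).$$
*For $\mathsf{DR}$-GD with $w_0=0$, the supremum of $\varepsilon_g$ over regular losses on $\mathbb R^d\times\{0,1\}$ and distributions on $\{0,1\}$ lies between $R/20$ and $R$.*

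Thus Theorem 2 has the right order for $d=1$, and Theorem 1 has the right order once $d\ge(\eta L/\Delta)^2$. The proof, in Appendix A.3, borrows from Amir et al. (2022) the idea of comparing the run with GD on the population loss.

We turn to stability. For $\mathsf{DR}$-GD it need not vanish as $n$ grows.

**Theorem 3.** *Suppose $\eta L>\Delta/2$, $d=1$, $w_0=0$, $\mathcal Z=\{0,1\}$ and $f(w;z)=zLw$. Then $\mathsf{DR}$-GD has $\varepsilon_{us}\ge LT\max\{\Delta,\,2\eta L/(3n)\}$.*

For $\mathsf{DR}$-SGD it does vanish, and in one dimension it is linear in $T$.

**Theorem 4.** *For $d=1$ and every regular loss, $\mathsf{DR}$-SGD has $\varepsilon_{us}\le(2\eta L+\Delta)LT/n$.*

**Theorem 5.** *In the setting of Theorem 3, $\mathsf{DR}$-SGD has $\varepsilon_{us}\ge2\eta L^2T/(3n)$.*

A second dimension allows quadratic growth while $T\le n$.

**Theorem 6.** *Let $d\ge2$, $\eta=1$ and $w_0=0$. For some convex, $\Delta$-Lipschitz, $1$-smooth loss on $\mathbb R^d\times\{0,1\}$, $\mathsf{DR}$-SGD has $\varepsilon_{us}\ge\rho\Delta^2T/32$.*

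**Theorem 7.** *For every $L$-Lipschitz loss, $\mathsf{DR}$-SGD has $\varepsilon_{us}\le4\rho\eta L^2T$.*

Appendix A.4 proves Theorems 3, 4, 5 and 7 by shortening the arguments of Shin and Park. Appendix A.5 proves Theorem 6. It keeps their mechanism, in which one example starts a drift that the others sustain, but uses a closed-form loss and a simpler count of the steps.

## 4 Generalization error and stability under stochastic rounding

In this section we write
$$\mu=\frac{\eta L\sqrt d}{\Delta},\qquad V=2\Delta\eta L\sqrt d,\qquad \omega(x)=\min\{x,\sqrt x\}.$$
One stochastically rounded step already gives an error that grows with $d$.

**Theorem 8.** *Suppose $\eta L<\Delta\sqrt d$, $T=1$, $w_0=0$ and $\mathcal D=\mathrm{Ber}(1/2)$. For some convex, $L$-Lipschitz, $(L/\Delta)$-smooth loss, both $\mathsf{SR}$-GD and $\mathsf{SR}$-SGD have $\varepsilon_g\ge L\Delta\,\omega(\mu)/(14n)$.*

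Like Shin and Park, we use a smoothed norm to detect the rounding noise. One derivative estimate then handles both algorithms and removes their condition $n\ge14$ (Appendix B.1).

The next three theorems bound the argument stability for every $T$.

**Theorem 9.** *For every regular loss, $\mathsf{SR}$-SGD has $\varepsilon_{uas}\le2\eta LT/n+\rho\sqrt{VT}$.*

**Theorem 10.** *For every regular loss, $\mathsf{SR}$-GD has*
$$\varepsilon_{uas}\le\frac{2\eta LT}{n}+\min\Big\{1,\frac{2\mu T}{n}\Big\}\sqrt{\Delta^2+V\Big(\frac1n+T-1\Big)}.$$

**Theorem 11.** *For every regular separable loss, $\mathsf{SR}$-GD has $\varepsilon_{uas}\le2\eta LT/n+\sqrt{VT/n}$, and $\mathsf{SR}$-SGD has $\varepsilon_{uas}\le(2\eta L+\sqrt V)T/n$.*

We track the squared distance between the runs, following Bassily et al. (2020) and Shin and Park. Unlike the latter, we do not condition the recursion on whether the runs have separated. For GD, the separation probability is brought in at the end by Cauchy–Schwarz (Appendix B.2). Theorem 11 also relaxes their condition $\eta<1/M$ to $\eta<2/M$.

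The last theorem uses their linear example, up to sign. It follows from the same Hölder inequality as Theorem 2 (Appendix B.3).

**Theorem 12.** *Let $w_0=0$, $\mathcal Z=\{0,1\}$ and $f(w;z)=zL\langle\mathbf 1,w\rangle/\sqrt d$.*

- *If $\eta L<n\Delta\sqrt d$, then $\mathsf{SR}$-GD has $\varepsilon_{uas}\ge\max\{\eta LT/n,\ \Delta\,\omega(\mu T/n)/2\}$.*
- *If $\eta L<\Delta\sqrt d$, then $\mathsf{SR}$-SGD has $\varepsilon_{uas}\ge\max\{\eta LT/n,\ \rho\Delta\,\omega(\mu)/4\}$.*

## 5 Discussions

**Why the proof is shorter.** In terms of neighboring datasets, the $T/\sqrt n$ error comes from the rare event that one example changes the rounded step. Measuring that event requires a local probability estimate. In our calculation, after centering, every dataset contributes a nonnegative amount and typical datasets contribute the right order. Two moments are therefore enough.

**Limitations.** As in Shin and Park (2026), the upper bounds on the generalization error of $\mathsf{DR}$-GD assume a binary sample space. We make no claim about larger sample spaces there, or about the sharpness of Theorems 9 and 10. Gradients are computed exactly before rounding throughout.

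## 6 Conclusion

The $T/\sqrt n$ error of rounded GD appears already for a linear loss and a fair coin, once the mean update lies on a rounding threshold. This choice reduces the lower bound to a few lines and removes the restriction on the sample size. Repeating it across coordinates gives the sharp rate on binary data in every dimension.

## A Proofs for deterministic rounding

### A.1 Proof of Theorem 1

This argument is due to Shin and Park. Let $\mathcal D=\mathrm{Ber}(p)$, let $\bar z$ be the sample mean, and put $\varphi=f(\cdot;0)-f(\cdot;1)$. Then $f(w;\mathcal D)-f(w;S)=(\bar z-p)\varphi(w)$. Since $\mathbb E\bar z=p$ and $\varphi$ is $2L$-Lipschitz, every nonrandom $v$ satisfies
$$\varepsilon_g=\big|\mathbb E[(\bar z-p)(\varphi(w_T)-\varphi(v))]\big|\le2L\,\mathbb E\big[|\bar z-p|\,\|w_T-v\|\big].\tag{3}$$
Take $v=w_0$. By (1), each step has length at most $2h$, so $\|w_T-w_0\|\le2hT$. Finally, $\mathbb E|\bar z-p|\le\sqrt{\operatorname{Var}\bar z}\le1/(2\sqrt n)$. ∎

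### A.2 Proof of Theorem 2

The loss is $L$-Lipschitz because $\Delta/(2\eta)+\kappa L=L$. Let $s=\frac1n\sum_i(2z_i-1)$, an average of independent fair signs, and put
$$Y=\mathsf{DR}(\Delta/2+\kappa hs)-\Delta/2.$$
The gradient does not depend on $w$, so $w_T=-T(\Delta/2+Y)$. Since $f(w;\mathcal D)-f(w;S)=-\kappa Lsw$ and $\mathbb Es=0$,
$$\varepsilon_g=\kappa LT\,\big|\mathbb E[sY]\big|.$$

Now $Y$ is a point of $\{\pm\Delta/2,\pm3\Delta/2,\dots\}$ nearest to $\kappa hs$. Hence $sY\ge0$, as otherwise $-Y$ would be strictly nearer. Also $|Y|\ge\Delta/2$, and so $\kappa h|s|\le|Y|+\Delta/2\le2|Y|$. Therefore
$$sY\ge\tfrac12\max\{\Delta|s|,\ \kappa hs^2\}.\tag{4}$$

It remains to take expectations. We use the classical moment argument for Khintchine's inequality (Littlewood, 1930). For a random variable $X\ge0$, Hölder's inequality applied to $X^{2/3}\cdot X^{4/3}$ gives
$$(\mathbb EX^2)^3\le(\mathbb EX)^2\,\mathbb EX^4.\tag{5}$$
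Here $\mathbb Es^2=1/n$ and $\mathbb Es^4=(3n^2-2n)/n^4\le3/n^2$, so $\mathbb E|s|\ge1/\sqrt{3n}$. By (4),
$$\mathbb E[sY]\ge\frac12\max\Big\{\frac{\Delta}{\sqrt{3n}},\ \frac{\kappa h}{n}\Big\}.$$
As $\kappa h=\eta L-\Delta/2$, this is the claim. ∎

### A.3 Proof of Corollary 1

Put $m=\min\{\Delta\sqrt d,h\}$. Let $v_t$ be unrounded GD on $f(\cdot;\mathcal D)$ started at $w_0$. At any point, the rounded empirical step differs from the exact population step by at most $m+2h|\bar z-p|$, by (1) and $\|\nabla\varphi\|\le2L$. Lemma 1 then gives
$$\|w_T-v_T\|\le T(m+2h|\bar z-p|).$$
Applying (3) with $v=v_T$ and using $\operatorname{Var}\bar z\le1/(4n)$ yields $\varepsilon_g\le R$.

For the lower bound, let $k=\lfloor m^2/\Delta^2\rfloor$. Then $1\le k\le d$ and $m/\sqrt2\le\Delta\sqrt k\le h$. Sum $k$ copies of the loss of Theorem 2, on distinct coordinates, each with $L/\sqrt k$ in place of $L$. The sum is affine and $L$-Lipschitz, and each copy has $\kappa\ge1/2$. The $k$ coordinates evolve identically, so their errors add:
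$$\varepsilon_g\ge k\cdot\frac{LT}{4\sqrt k}\max\Big\{\frac{\Delta}{\sqrt{3n}},\frac{h}{2n\sqrt k}\Big\}\ge\frac{LT}{4}\max\Big\{\frac{m}{\sqrt{6n}},\frac{h}{2n}\Big\}\ge\frac R{20}.\qquad∎$$

### A.4 Proofs of Theorems 3, 4, 5 and 7

**Theorem 3.** Since $h>\Delta/2$, we have $\mathsf{DR}(h)\ge\Delta$, and hence $h\le\mathsf{DR}(h)+\Delta/2\le\frac32\mathsf{DR}(h)$. A dataset with $k$ ones gives the output $-T\,\mathsf{DR}(hk/n)$. The $n$ increments of $k\mapsto\mathsf{DR}(hk/n)$ sum to $\mathsf{DR}(h)$, so one of them is at least $2h/(3n)$. Being a positive multiple of $\Delta$, it is also at least $\Delta$. Evaluate the loss at $z=1$ on the corresponding neighboring datasets. ∎

**Theorem 4.** Suppose both runs draw the same example $z$. Equal iterates stay equal. If the iterates are $x>y$, then
$$0\le\eta f'(x;z)-\eta f'(y;z)<2(x-y).$$
As $\mathsf{DR}$ is nondecreasing, the difference $D$ of the rounded steps lies in $[0,\,2(x-y)+\Delta)$. Both $D$ and $x-y$ are multiples of $\Delta$, so $D\le2(x-y)$ and $|x-y-D|\le x-y$.

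The distance thus grows only when the differing entry is drawn, and then by at most $2h+\Delta$. The expected number of such draws is $T/n$. Multiplying by $L$ gives the claim. ∎

**Theorem 5.** On the all-zero dataset the output is $0$. With a single one, its mean is $-T\,\mathsf{DR}(h)/n\le-2hT/(3n)$. Evaluate the loss at $z=1$. ∎

**Theorem 7.** The runs agree unless the differing entry is drawn, which has probability at most $\rho$. By (1), both always end within $2hT$ of $w_0$. Hence $\varepsilon_{us}\le\rho\cdot4hT\cdot L$. ∎

### A.5 Proof of Theorem 6

Rescaling $f$ to $\Delta^2f(w/\Delta;z)$ reduces the claim to $\Delta=1$. Let $x,y$ be the first two coordinates of $w$, and define
$$f(w;1)=-y,\qquad f(w;0)=-\frac x2+\frac{\psi(\ell)}4,\qquad \psi(\ell)=\sqrt{1+\ell^2},\qquad \ell=\frac12+\frac{x}{2T}-y.$$
The function $\psi$ is convex, $1$-Lipschitz and $1$-smooth. Since $\|\nabla\ell\|\le2$, so is $f$. Moreover, $\psi'(\ell)$ has the sign of $\ell$, so in these coordinates
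$$\nabla f(w;0)=\Big(-\frac12+\frac{\psi'(\ell)}{8T},\ -\frac{\psi'(\ell)}4\Big)$$
rounds to $(0,0)$ if $\ell>0$ and to $(-1,0)$ if $\ell<0$. We have $\ell>0$ at the origin, and $\ell<0$ whenever $y\ge1$ and $x<T$.

The run on the all-zero dataset therefore never moves. With a single one in the dataset, the run waits at the origin until it draws that example. That step increases $y$ by one, and each later step increases exactly one of $x,y$ by one. By (2), the output $w$ satisfies
$$\mathbb E[x+y]=\sum_{t=1}^T\pi_t\ge\frac{T^2}{2(n+T)}\ge\frac{\rho T}4.$$
Since $x,y\ge0$, we have $|\ell-\frac12|\le x+y$, and so
$$\sum_{z\in\{0,1\}}\big(f(0;z)-f(w;z)\big)\ge y+\frac x2-\frac{x+y}4\ge\frac{x+y}4.$$
Taking expectations gives $2\varepsilon_{us}\ge\rho T/16$. ∎

## B Proofs for stochastic rounding

### B.1 Proof of Theorem 8

Take
$$f(w;0)=L\sqrt{\Delta^2+\|w\|^2},\qquad f(w;1)=L\langle\mathbf 1,w\rangle/\sqrt d.$$
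Both are convex, $L$-Lipschitz and $(L/\Delta)$-smooth, and $\nabla f(0;0)=0$. Put $q=\mu/d<1$. Before rounding, the step is $qx\Delta\mathbf 1$, where $x=\bar z$ for GD and $x=z_{i_1}$ for SGD. Given $x$, the output thus has $N\sim\mathrm{Bin}(d,qx)$ coordinates equal to $-\Delta$ and the rest zero. With $\varphi$ as in Appendix A.1,
$$\varphi(w_1)=L\Delta\,a(N),\qquad a(k)=\sqrt{1+k}+k/\sqrt d.$$

Let $H(x)=\mathbb E\,a(\mathrm{Bin}(d,qx))$ for $x\in[0,1]$, and let $N'\sim\mathrm{Bin}(d-1,qx)$. Differentiating in each of the $d$ success probabilities and applying Jensen's inequality gives
$$H'(x)=\mu\,\mathbb E[a(N'+1)-a(N')]\ge\mathbb E\frac{\mu}{2\sqrt{2+N'}}\ge\frac{\mu}{2\sqrt{2+\mu}}=:\lambda.$$

We have $\mathbb E[\varphi(w_1)\mid S]=L\Delta\,G(\bar z)$, where $G=H$ for GD and $G(x)=(1-x)H(0)+xH(1)$ for SGD. In both cases $G'\ge\lambda$. The identity in (3) holds for any algorithm, so
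$$\varepsilon_g=L\Delta\,\big|\mathbb E\big[(\bar z-\tfrac12)(G(\bar z)-G(\tfrac12))\big]\big|\ge L\Delta\lambda\operatorname{Var}\bar z=\frac{L\Delta\mu}{8n\sqrt{2+\mu}}.$$
Finally, $\mu/\sqrt{2+\mu}\ge\omega(\mu)/\sqrt3$ and $8\sqrt3<14$. ∎

### B.2 Proofs of Theorems 9, 10 and 11

Fix $S\simeq S'$. For SGD, also fix the indices, so that expectations are over the rounding only. Let $F_t,F_t'$ be the functions used by the two runs at step $t$, and put
$$\delta_t=w_t-w_t',\qquad g_t=\eta\nabla F_t(w_{t-1})-\eta\nabla F_t'(w_{t-1}').$$
Let $b_t=1/n$ for GD. For SGD, let $b_t$ be the indicator that step $t$ draws the differing entry. Then $\eta\|\nabla F_t-\nabla F_t'\|\le2hb_t$ everywhere. Write $B=\sum_tb_t$.

**Lemma 2.** *For a regular loss,*
$$\big(\mathbb E\|\delta_T\|^2\big)^{1/2}\le2hB+\Big(\sum_{t=1}^Tc_t\Big)^{1/2},\qquad c_t=\Delta\sqrt d\;\mathbb E\|g_t\|.$$
*If the loss is also separable, the same holds with $c_t=Vb_t$. In either case, given the past, each coordinate of $\delta_t$ has the law of the corresponding coordinate of $\mathsf{SR}(\delta_{t-1}-g_t)$.*

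The lemma is proved in Appendix B.2.1.

**Theorem 9.** Since $\|g_t\|\le2h$, we have $c_t\le V$. The runs coincide if $B=0$, and otherwise $\mathbb E\|\delta_T\|\le2hB+\sqrt{VT}$. Average over the indices, using $\mathbb EB=T/n$ and $\mathbb P(B\ge1)\le\rho$. ∎

**Theorem 10.** Put $\gamma=\min\{1,2\mu T/n\}$ and $W=\Delta^2+V(1/n+T-1)$. If $\delta_{t-1}=0$, then $\|g_t\|\le2h/n$, and $\delta_t\ne0$ has conditional probability at most $\|g_t\|_1/\Delta\le2\mu/n$. Hence $\mathbb P(\delta_t\ne0)\le\gamma$ for all $t\le T$. It follows that
$$c_1\le V/n,\qquad c_t\le V\min\{1,\ 1/n+\gamma\}\quad(t\ge2).$$
If $\gamma=1$, these sum to at most $W$. If $\gamma<1$, then $VT/n=\gamma\Delta^2$, so they sum to at most $\gamma(\Delta^2+V(T-1))$. In both cases $\sum_tc_t\le\gamma W$. Cauchy–Schwarz and Lemma 2 give
$$\mathbb E\|\delta_T\|\le\sqrt\gamma\,\big(\mathbb E\|\delta_T\|^2\big)^{1/2}\le2hT/n+\gamma\sqrt W.\qquad∎$$

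**Theorem 11.** Lemma 2 gives $\mathbb E\|\delta_T\|\le2hB+\sqrt{VB}$. For GD, $B=T/n$. For SGD, $B$ is a nonnegative integer, so $\sqrt B\le B$, and we average over the indices. ∎

#### B.2.1 Proof of Lemma 2

Condition on the past, and write $\delta=\delta_{t-1}$ and $v=\delta-g_t$. For any reals $\alpha,\beta,u$, the integer $\lfloor\alpha-u\rfloor-\lfloor\beta-u\rfloor$ differs from $\alpha-\beta$ by less than one. So coordinate $j$ of $\delta_t$ is a grid point at distance less than $\Delta$ from its mean $v_j$. These properties determine its law, which is that of $\mathsf{SR}(v_j)$. Shin and Park use this two-point law as well.

Let $Q(x)=\mathbb E\,\mathsf{SR}(x)^2$, the piecewise linear interpolant of $x^2$ on the grid. It is even and increasing on $[0,\infty)$. If $r$ is the distance from $x$ to the grid, then $Q(x)-x^2=r(\Delta-r)$, the usual rounding variance (see Li et al., 2017). Thus
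$$Q(x)\le x^2+\Delta|x-y|\qquad\text{for every }y\in\Delta\mathbb Z.\tag{6}$$

The conditional mean of $\|\delta_t\|^2$ is $\sum_jQ(v_j)$. Split $v=a+e$, where
$$a=\delta-\eta\big(\nabla F_t(w_{t-1})-\nabla F_t(w_{t-1}')\big),\qquad \|e\|\le2hb_t.$$
Lemma 1 gives $\|a\|\le\|\delta\|$. By (6) with $y=\delta_j$, the $j$-th coordinate of $\delta$,
$$\sum_jQ(v_j)\le(\|\delta\|+2hb_t)^2+\Delta\sqrt d\,\|g_t\|.$$
For a separable loss, Lemma 1 applies in each coordinate, so $|a_j|\le|\delta_j|$. Monotonicity of $Q$ and (6) with $y=|\delta_j|$ then give
$$\sum_jQ(v_j)\le\sum_jQ(|\delta_j|+|e_j|)\le(\|\delta\|+\|e\|)^2+\Delta\|e\|_1\le(\|\delta\|+2hb_t)^2+Vb_t.$$

Put $r_t=(\mathbb E\|\delta_t\|^2)^{1/2}$. In either case, taking expectations and applying Minkowski's inequality yields
$$r_t^2\le(r_{t-1}+2hb_t)^2+c_t,\qquad r_0=0.$$
The claim follows by induction, using the planar triangle inequality $\sqrt{(\alpha+\beta)^2+c}\le\alpha+\sqrt{\beta^2+c}$ for $\alpha,\beta,c\ge0$. ∎

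### B.3 Proof of Theorem 12

On the all-zero dataset the output is $0$ almost surely. It therefore suffices to bound $\mathbb E\|w_T\|$ from below on a dataset with a single one. For both algorithms, unbiasedness gives $\mathbb E\|w_T\|\ge\|\mathbb Ew_T\|=hT/n$.

The coordinates of $-w_T/\Delta$ are nonnegative integers. If $N$ is their sum, then $\|w_T\|\ge\Delta\sqrt N$. A binomial variable $K$ of mean $x>0$ has $\mathbb EK^2\le x+x^2$, so (5) with $X=\sqrt K$ gives
$$\mathbb E\sqrt K\ge\frac{x}{\sqrt{1+x}}\ge\frac{\omega(x)}2.$$

For GD, $N\sim\mathrm{Bin}(Td,\mu/(nd))$ has mean $\mu T/n$, which proves the first claim. For SGD, the example $z=1$ is drawn with probability $\pi_T\ge\rho/2$, by (2). Given such a sequence of indices, its first draw adds a $\mathrm{Bin}(d,\mu/d)$ variable to $N$, and no step decreases $N$. Hence $\mathbb E\|w_T\|\ge\rho\Delta\,\omega(\mu)/4$. ∎
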